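# Gradient Steps on a Hidden Mixture: The Minimax Regret of the Oblivious Hidden Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hidden bandit problem, a learner holds one of two arms without knowing which. It can either stay or request a random switch. Feige, Koren and Tennenholtz introduced the problem to capture the difficulty of competing with stateful policies. They proved that two reward sequences fixed in advance can force regret $\Omega(T/\log^{3/2}T)$. Their algorithm has regret $O(T\log\log T/\log^{1/4}T)$, and they left the gap open.

We close this gap for oblivious adversaries, up to a power of $\log\log T$, with an algorithm whose regret is $O(T(\log\log T)^{9/2}/\log^{3/2}T)$. The algorithm treats the law of the hidden arm as a mixture and improves it by gradient ascent. Since the mixture weights cannot be set directly, each gradient step is carried out by rejection sampling, on its own time scale.

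## 1 Introduction

The usual way to choose among several controllers is to try each, keep score and favor the leader. This fails when the controllers have internal states driven by their own rewards. A learner that abandons such a controller loses track of its state. It can return only by guessing, and it is never told whether the guess was right.

Feige, Koren and Tennenholtz [2] isolated this difficulty in the *hidden bandit* problem. They showed that the average regret vanishes, but only as a power of $1/\log T$, with an exponent between $1/4$ and $3/2$. Their lower bound uses an *oblivious* adversary, which fixes the rewards of both arms before play. We determine the exponent against this adversary.

**Overview of the approach.** Zaki, Mohan, Gopalan and Mannor [1] combine black-box controllers by running gradient ascent over their random mixtures. This viewpoint suits the hidden bandit. The learner cannot name an arm, but every procedure it runs leaves it holding a mixture of the two. Repeating a procedure, and favoring the runs that are followed by high rewards, moves that mixture along the gradient of its value.

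Each step lengthens the procedure by a polylogarithmic factor, so a horizon of $T$ allows about $\log T$ steps. The main work is to justify a step size of about $\sqrt{\log T}$.

**Our Contributions.**

1. We prove that the minimax regret of the oblivious hidden bandit is $T/(\log T)^{3/2-o(1)}$ for every fixed switching probability (Theorem 5.1). The upper bound holds against the better of the two arms, for arbitrary reward sequences.
2. We implement a gradient step on a mixture whose weights can be neither set nor observed (Algorithm 1 and Lemma 5.3).
3. We construct a concave potential that can be estimated up to a multiple of its own Jensen gap (Lemma 5.2). This keeps estimation errors from accumulating across time scales.

### 1.1 Related Work

The closest work is [2]. Besides the two general bounds above, it treats *consistent* adversaries, for which the arms differ by a constant. There it obtains regret $O(T/\log T)$. It shows that this is optimal among *semi-Markovian* algorithms, which use only the rewards seen since the last switch. Our bound is smaller than $T/\log T$ and needs no consistency. We know of no published improvement on the bounds of [2].

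The upper bound of [2] also allows the non-reference arm to adapt to the learner, which is needed for its application to general stateful policies. Ours does not cover that case. Policy regret [14] concerns a different difficulty, in which the environment has the memory.

The lower bound of [2] builds on the multiscale random walk of Dekel et al. [3]. Similar tree noise appears in private counting [4]. The upper bound of [2] uses the fact that a bounded sequence cannot fluctuate much on every scale, as does selective prediction [8, 9]. Our telescoping Jensen gaps are a version of the same fact.

From [1] we take the idea of gradient ascent over mixtures of black boxes. Its analysis, like that of Mei et al. [5], slows down when the optimal choice has small weight. We meet the same obstacle and handle it by occasional resets.

Our other tools have known ancestors. These are Exp3 [6], calibrated forecasts [10] and their moving-average form [11], online threshold tracking [12], and a refinement of the AM–GM inequality [13].

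## 2 Motivating Examples

This section is informal, and the proofs do not rely on it.

### 2.1 Rejection Sampling as Gradient Ascent

Suppose the arms have constant rewards $a>b$, and some procedure ends on the better arm with probability $q$. Run it and observe the reward $y$ of the arm it leaves us holding. Accept with probability proportional to $1+\eta(y-\bar y)$, where $\bar y=qa+(1-q)b$. The accepted arm is the better one with probability

$$q+\eta\,q(1-q)(a-b).$$

The increment is $\eta$ times the derivative of the mixture's value in the softmax parameter of the better arm.

Now let both arms share a bounded fluctuation. Its variance is spread over $L$ scales, so it has size about $L^{-1/2}$ on a typical scale. This permits $\eta\approx\sqrt L$. One step per scale should then resolve a gap of $L^{-3/2}$.

### 2.2 Two Obstacles

Rejection selects times as well as arms. High rewards may tend to follow the times at which the procedure performs badly. With a large step size, this correlation can cancel the gradient. To remove it, the learner must estimate how well the procedure is doing locally, which depends on the local gap.

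The square of the gap can be estimated without naming the arms, by comparing a product of two rewards with and without an intervening switch. However, rare bursts with a large gap can dominate this estimate while barely affecting the regret. We detect such bursts with a controller built at the previous stage of an induction.

## 3 Problem Statement and Notation

Fix a known $p\in(0,1)$. An adversary chooses rewards $r_t(0),r_t(1)\in[0,1]$ for all $t\le T$ before play. The learner starts on arm $0$ with probability $p/(1+p)$. In each round it chooses one of two actions.

- *Stay* keeps the current arm.
- *Switch* moves arm $0$ to arm $1$, and moves arm $1$ to arm $0$ with probability $p$.

The learner sees only the reward of the resulting arm $j_t$. Its regret is $\sum_t r_t(0)-\mathbb E\sum_t r_t(j_t)$. We write $\mathcal R^*(T)$ for the minimax regret.

**Resets.** A *reset* switches with probability $1/(1+p)$, stays otherwise, and discards the coin. From either arm, it lands on arm $0$ with probability $p/(1+p)$. Our procedures use only stays and resets. Each begins with a reset, and also resets in any round where no action is specified. Given their inputs, procedures run on disjoint intervals therefore have independent outcomes.

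**Averages.** Fix a *target* arm, which may be either arm. Let $\pi$ be the probability that a reset lands on it. For an interval $I$, let $a(I)$ and $b(I)$ be the average rewards of the target arm and the other arm. Put

$$m=\pi a+(1-\pi)b,\qquad g=a-m=(1-\pi)(a-b).$$

**Good controllers.** A controller for $n$ rounds is *$\epsilon$-good* if, for all reward sequences, its expected average reward $V$ satisfies

$$V\ge\max(a,b)-\epsilon\qquad\text{and}\qquad V\ge m-\epsilon/2.$$

A single reset is $1$-good.

**Choosing among known options.** With $M$ options, $N$ periods and rewards in $[0,1]$, Exp3 has expected regret at most $\sqrt{2NM\ln M}$ against each fixed option [7, Theorem 3.1]. We apply this to procedures that begin with a reset, whose outcomes can be drawn in advance.

**Conventions.** The letter $C$ denotes constants that depend only on $p$ and may change from line to line. We write $[x]$ for $x$ clipped to $[-1,1]$.

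## 4 Improving a Hidden Mixture using Gradients

Fix an $\epsilon$-good *base controller* for $n$ rounds, where $\epsilon\le1$. We use it to build a better one. Divide time into *cells* of $n$ rounds. All intervals below are unions of cells. Let $V(I)$ be the expected average reward from running the base controller in each cell of $I$. Define

$$\Gamma=V-m+\epsilon,\qquad \delta=\Gamma-g.$$

Goodness gives $\Gamma\ge g$ and $\Gamma\ge b-m=-\pi g/(1-\pi)$. Hence

$$\epsilon/2\le\Gamma\le2,\qquad 0\le\delta\le\Gamma/\pi,\qquad |g|\le\Gamma/\pi. \tag{1}$$

Thus $\Gamma$ is an upper bound on $g$ that the learner can estimate. The average regret of the base controller against the target is $\epsilon-\delta$, so it needs improvement only where $\delta$ is small.

**Parameters.** For a tolerance $\rho\in(0,\epsilon]$, set

$$\tau=\frac1{6\ln(e/\rho)},\quad \beta=c_1\tau,\quad \eta=\epsilon^{-1/3},\quad \kappa=\beta\epsilon^{2/3},\quad K=\lceil(C_0/\rho)^{C_0}\rceil.$$

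The constant $c_1\le1$ is small, and $C_0$ is large and chosen last. We write $\mathrm{negl}$ for any quantity of absolute value at most $C\rho^{-C}K^{-1/2}$, with $C$ independent of $C_0$. The choice of $C_0$ makes such quantities smaller than any prescribed constant times a fixed power of $\rho$.

**The potential.** For $\lambda\in[\rho/2,1]$, let

$$d=\delta+\lambda\Gamma,\qquad P_\lambda=A\,d^{1-3\tau}\,\Gamma^\tau(1+m)^\tau.$$

On the range (1), we have $|\ln(\Gamma(1+m)/d^3)|\le C/\tau$. We can therefore fix $A$, depending only on $p$, so that

$$100d\le P_\lambda\le Cd,\qquad 0\le\partial P_\lambda/\partial d\le C. \tag{2}$$

We omit $\lambda$ when it is fixed.

**Samplers.** A *sampler* runs for a fixed number of rounds and may raise a flag at the end. On an interval of that length, define

$$F=2\Pr[\text{flag}],\qquad W=2\Pr[\text{flag, and the final arm is not the target}].$$

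It is a *$\lambda$-sampler with accuracy $\varsigma$* if $|F-\Gamma|\le\varsigma$ and $W\le P_\lambda$ for all reward sequences.

Given a sampler, divide time into *pieces* of its length. For a union of pieces $I$, define

$$B(I)=\operatorname*{avg}_{\text{pieces }J\subseteq I}\min\{\Gamma(J),P(J)\}.$$

A *unit* consists of $K^4$ pieces. Lemma 5.2 supplies a *probe*, which runs on a unit and returns estimates $(\hat\Gamma,\hat B)$.

**Trials.** Both algorithms below work on an interval of $(K^2+1)K$ equal *zones*. They skip a uniformly random number of zones in $\{0,\dots,K-1\}$. They then run $K^2$ consecutive *trials* of $K$ zones each.

> **Algorithm 1: Gradient step.** The input is a $\lambda$-sampler. A zone consists of $K^4$ units.
>
> Set $\theta=0$ and draw $U$ uniformly from $[0,K^2+K]$. In each trial:
>
> 1. Reset in every round of the first zone. Let $\hat m$ be the average reward.
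> 2. Choose a uniformly random unit $i$ of the second zone. Start from $e=0$. Probe each earlier unit of this zone, updating $e\leftarrow e+K^{-2}(\hat B-e\hat\Gamma)$.
> 3. Run the sampler on a uniformly random piece of unit $i$. Let $\phi\in\{0,1\}$ be its flag. Stay until the trial ends. Let $y$ be the average reward over the last $K-2$ zones, called the *window*.
> 4. Set $\zeta=[\eta(y-\hat m)]-[K(e-\theta)]$, and then update $\theta\leftarrow\theta-\phi\zeta/K$.
> 5. Give the trial weight $1+\beta\phi\zeta$. If the weights so far sum to more than $U$, stop the trials, output the flag $\phi$, and stay.
>
> If no trial is accepted, raise no flag. In the last round of the interval, reset with probability $\mu=\pi\kappa\lambda$.

The first term of $\zeta$ is the gradient step. The variable $e$ forecasts the sampler's error rate. The second term prevents the step from favoring times at which this rate is high.

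> **Algorithm 2: Using a sampler.** A zone consists of $J\ge K$ pieces.
>
> Across the trials, run Exp3 over the options $\gamma=2^j\epsilon/2\le4$ for $j\ge0$, together with $\gamma=\infty$. Under option $\gamma$:
>
> 1. In the first zone, run the sampler on each piece independently with probability $1/(\gamma J)$, until a flag is raised.
> 2. After a flag, stay until the trial ends. If there is no flag, run the base controller in the other $K-1$ zones.

## 5 Theoretical Results

**Theorem 5.1 (Minimax regret).** For every $p\in(0,1)$ there are constants $c,C>0$ such that, for all sufficiently large $T$,

$$c\,\frac{T}{(\ln T)^{3/2}}\ \le\ \mathcal R^*(T)\ \le\ C\,\frac{T(\ln\ln T)^{9/2}}{(\ln T)^{3/2}}.$$

The upper bound also holds for regret against the better arm in hindsight.

**Note 1.** The upper bound is the new result. The lower bound is due to [2] for $p=1/2$. Appendix E gives a short version of the tree-noise argument that covers every $p$.

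**Note 2.** Consistent adversaries are oblivious. Theorem 5.1 and the $\Omega(T/\log T)$ bound of [2] therefore show that no semi-Markovian algorithm attains the minimax rate.

The upper bound rests on three lemmas, proved in Appendices B–D.

**Lemma 5.2 (Estimation up to the Jensen gap).** Suppose a piece contains at least $K^2$ cells. There is a probe that, on any unit, returns $0\le\hat B\le\hat\Gamma\le2$ with

$$\mathbb E|\hat\Gamma-\Gamma|\le\mathrm{negl},\qquad \mathbb E|\hat B-B|\le\frac C\tau(P-B)+\mathrm{negl}.$$

**Lemma 5.3 (Ascent).** There are constants $c_1,c_2>0$ with the following property. Let $\lambda\in[\rho,1]$, and take a $\lambda$-sampler on at least $K^2$ cells with accuracy $\varsigma\le K^{-1/2}$. Algorithm 1 turns it into a $(1-c_2\kappa)\lambda$-sampler with accuracy $\varsigma+C/K$.

**Lemma 5.4 (Controller improvement).** There is a constant $c_*>0$ such that any $\epsilon$-good controller for $n$ rounds yields a $(1-c_*)\epsilon$-good controller for $n'$ rounds, where

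$$\ln(n'/n)\le C\epsilon^{-2/3}\ln^3(e/\epsilon).$$

*Proof of the upper bound in Theorem 5.1.* Start with a single reset and apply Lemma 5.4 repeatedly. The terms $\epsilon^{-2/3}$ grow geometrically. So for every $\epsilon\in(0,1]$ there is an $\epsilon$-good controller with

$$\ln n\le C\epsilon^{-2/3}\ln^3(e/\epsilon).$$

Take $\epsilon=C'(\ln\ln T)^{9/2}/(\ln T)^{3/2}$, with $C'$ large enough that $n\le\sqrt T$. Running this controller on consecutive blocks gives regret at most $\epsilon T+\sqrt T$ against both arms. ∎

**What is new in the analysis.**

- In [1, 5], a gradient step changes the mixture exactly as prescribed. Here it also changes the times at which the mixture is drawn. The forecast $e$ and threshold $\theta$ control this second effect.
- A sampler can be unreliable on some intervals, so we bound its error by a potential that depends on the interval. Whenever the probe is inaccurate, concavity leaves enough slack to absorb the error.

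## 6 Conclusion and Discussion

Against oblivious adversaries, the exponent $3/2$ in the lower bound of [2] is the correct one. It arises from about $\log T$ gradient steps, each of size about $\sqrt{\log T}$.

A factor $(\log\log T)^{9/2}$ remains between the bounds. The constants are large, and the algorithm is not intended for practical use. Our probe needs exactly two fixed reward sequences and a known value of $p$. The theorem therefore says nothing about adaptive arms or general sets of stateful policies. A natural next question is whether the exponent is still $3/2$ with three hidden arms.

## References

[1] M. Zaki, A. Mohan, A. Gopalan, S. Mannor. Improper reinforcement learning with gradient-based policy optimization. arXiv:2102.08201, 2021.

[2] U. Feige, T. Koren, M. Tennenholtz. Chasing ghosts: Competing with stateful policies. *SIAM J. Comput.* 46(1):190–223, 2017.

[3] O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

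[4] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[5] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[7] S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 2012.

[8] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*, 2013.

[9] M. Qiao, G. Valiant. A theory of selective prediction. *COLT*, 2019.

[10] D. Foster, R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

[11] S. Mannor, J. Shamma, G. Arslan. Online calibrated forecasts: Memory efficiency versus universality for learning in games. *Machine Learning*, 2007.

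[12] I. Gibbs, E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

[13] J. M. Aldaz. Self-improvement of the inequality between arithmetic and geometric means. *J. Math. Inequal.*, 2009.

[14] R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. *ICML*, 2012.

## Appendix A: Elementary Inequalities

Let $h(x)=(\sqrt x-1)^2$. This function is convex, and

$$\begin{gathered}
x\le12h(x)\ \text{ for }x\ge2,\qquad h(x)\ge\tfrac1{12}\ \text{ for }x\notin[\tfrac12,2],\\
|x-1|\min\{1,|x-1|\}\le6h(x),\qquad h(x)\le x-1-\ln x.
\end{gathered} \tag{3}$$

Consequently, for $X\ge0$ and $\omega\in[0,1]$,

$$\operatorname{avg}[X\omega]\le2\operatorname{avg}\omega+12\operatorname{avg}h(X). \tag{4}$$

If $\operatorname{avg}X=1$, Cauchy–Schwarz gives $\operatorname{avg}|X-1|\le2\sqrt{\operatorname{avg}h(X)}$.

Fix an interval $I$. Quantities without an argument refer to $I$. For $J\subseteq I$, put

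$$X=\frac{d(J)}{d},\qquad Y=\frac{\Gamma(J)}{\Gamma},\qquad Z=\frac{1+m(J)}{1+m}.$$

For a partition of $I$ into equal parts $J$, its *spread* is

$$H=\operatorname{avg}_J\big[h(X)+h(Y)+(m(J)-m)^2\big].$$

**Lemma A.1.** $P-\operatorname{avg}_JP(J)\ge\tau PH/C$.

*Proof.* For probability weights $w_i$, AM–GM gives $\prod x_i^{w_i}\le(\sum w_i\sqrt{x_i})^2$. As observed in [13], it follows that

$$\sum w_ix_i-\prod x_i^{w_i}\ge\sum_{i<j}w_iw_j(\sqrt{x_i}-\sqrt{x_j})^2.$$

Apply this to $(X,Y,Z,1)$ with weights $(1-3\tau,\tau,\tau,\tau)$. The geometric mean is $P(J)/P$, and the arithmetic mean averages to $1$ over $J$. The right side is at least

$$\tfrac\tau2\big[(\sqrt X-1)^2+(\sqrt X-\sqrt Y)^2+(\sqrt X-\sqrt Z)^2\big]\ge\tfrac\tau C\big[h(X)+h(Y)+h(Z)\big].$$

Finally, $h(Z)\ge(m(J)-m)^2/C$. ∎

For the partition into pieces, this yields

$$B\le\min\{\Gamma,P\},\qquad dH\le PH\le\frac C\tau(P-B). \tag{5}$$

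We also average over random subintervals, such as the window of a random trial. In every such use, each part receives at most twice its uniform weight. By convexity, the averages of $h(X)$, $h(Y)$ and $(m(J)-m)^2$ are then at most $2H$. Moreover, the first or second zone of a random trial is within total variation distance $C/K$ of a uniform zone.

## Appendix B: Proof of Lemma 5.2

Let $I$ be the unit and $H$ its spread over pieces. Put $H_+=H+1/K$. Divide $I$ into $K^2$ *segments* of $K^2$ pieces each. Subscripts denote pieces, and $\langle\cdot\rangle$ denotes an average within a segment.

### B.1 A gated second moment

Let $\chi$ equal $1$ on $(-\infty,2]$, equal $0$ on $[3,\infty)$, and be linear in between. Let $\Gamma_i^-$ and $\Gamma_i^+$ be the averages of $\Gamma$ over the $K$ pieces before and after piece $i$. Define

$$\omega_i^\pm=\chi(\Gamma_i^\pm/\Gamma),\qquad \omega_i=\omega_i^-\omega_i^+.$$

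A gate is set to zero if its $K$ pieces do not fit in the segment. For a uniform segment and a uniform pair $i<j$ in it, define

$$D=\mathbb E\big[\omega_i^-\omega_j^+(\Gamma_i\Gamma_j-g_ig_j)\big].$$

We claim that

$$|D-\delta(2\Gamma-\delta)|\le C\Gamma dH+\mathrm{negl}. \tag{6}$$

*The gates remove bursts.* Among any $K$ consecutive pieces, consider the last one with $\omega_i^->0$, if there is one. The $K$ pieces before it contain all the earlier ones. So the sum of $\omega_i^-\Gamma_i$ over the group is at most $3K\Gamma+2$. The same argument applies to $\omega^+$ in reverse. Thus every segment satisfies

$$\langle\omega^\pm Y\rangle\le4. \tag{7}$$

*The gates remove little else.* If $\omega_i<1$, then either $i$ is within $K$ pieces of an end of its segment, or one of $\Gamma_i^\pm$ exceeds $2\Gamma$. By (3) and (4), the following averages over the unit satisfy

$$\operatorname{avg}(1-\omega),\quad \operatorname{avg}[(1-\omega)X],\quad \operatorname{avg}[(1-\omega)Y]\ \le\ CH_+. \tag{8}$$

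*Replacing one-sided gates.* By (1),

$$|\Gamma_i\Gamma_j-g_ig_j|=|\delta_i\Gamma_j+g_i\delta_j|\le C\Gamma d\,(X_iY_j+Y_iX_j).$$

Also,

$$0\le\omega_i^-\omega_j^+-\omega_i\omega_j\le\omega_i^-\omega_j^+\big((1-\omega_i)+(1-\omega_j)\big).$$

Replacing $\omega_i^-\omega_j^+$ by $\omega_i\omega_j$ therefore changes $D$ by at most $C\Gamma d$ times the average over segments of terms of the forms

$$\langle(1-\omega)X\rangle\langle\omega^\pm Y\rangle\qquad\text{and}\qquad\langle X\rangle\langle(1-\omega)\omega^\pm Y\rangle.$$

The first averages to at most $CH_+$ by (7) and (8). In the second, the last factor is at most $4$ and averages to at most $CH_+$. So (4) gives the same bound.

*Factoring the average.* After the replacement, the summand is symmetric in $i$ and $j$. Up to negligible diagonal terms, its average within a segment is

$$\delta'(2\Gamma'-\delta'),\qquad\text{where }\ \delta'=\langle\omega_i\delta_i\rangle,\quad\Gamma'=\langle\omega_i\Gamma_i\rangle.$$

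Writing $u=\delta'-\delta$ and $v=\Gamma'-\Gamma$, we have

$$\delta'(2\Gamma'-\delta')-\delta(2\Gamma-\delta)=2(\Gamma-\delta)u+2\delta v+u(2v-u).$$

By (8), $|\operatorname{avg}u|\le CdH_+$ and $|\operatorname{avg}v|\le C\Gamma H_+$. This bounds the linear terms by $C\Gamma dH_+$.

For the last term, put $z=|\langle\omega X\rangle-1|+|\langle\omega Y\rangle-1|$. Since $\delta=d-\lambda\Gamma$ and $\lambda\Gamma\le d$, we have $|u|\le dz$. By (1) and (7), we also have $|2v-u|\le C\Gamma\min\{1,z\}$.

The function $z\min\{1,z\}$ is $2$-Lipschitz. Removing the gates from $z$ thus changes its average by at most $CH_+$, by (8). Without gates, its average is at most $CH$, by (3). This proves (6).

### B.2 Estimating $\Gamma$, $m$ and $D$

In a cell, flip a fair coin between the base controller and a reset followed by stays. Let $x$ be the average reward. Output $(\epsilon+2x,\,0)$ in the first case and $(\epsilon-2x,\,2x)$ in the second. This is a bounded unbiased estimate of the cell's $(\Gamma,m)$.

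Assign each segment independently to one of two tasks, each with probability $1/2$. The first task runs the cell estimator throughout. The second draws a uniform pair $i<j$ and estimates $\Gamma_i^-$ and $\Gamma_j^+$ on the flanking pieces, when they fit. On pieces $i$ through $j$, it performs one of three experiments, chosen uniformly:

1. Estimate $\Gamma_i$ and $\Gamma_j$ independently, and multiply the estimates.
2. Reset at the start of $i$ and stay through $j$. Multiply the average rewards of these two pieces.
3. Do the same, with another reset at the start of $j$.

The expectations of the last two experiments differ by

$$\pi a_ia_j+(1-\pi)b_ib_j-m_im_j=\frac\pi{1-\pi}\,g_ig_j.$$

Importance weighting thus gives a bounded unbiased estimate of $\Gamma_i\Gamma_j-g_ig_j$.

Average over the $K^2$ independent segments, with importance weights for the choice of task. This estimates $\Gamma$ and $m$ with expected error $C/K$. Project these estimates onto $[\epsilon/2,2]$ and $[0,1]$.

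With exact gates, the same averaging would estimate $D$ with expected error $C/K$. We compute the gates from the estimates after the unit ends. They are $C\epsilon^{-2}$-Lipschitz in quantities estimated to expected error $C/K$. Hence the expected error in $D$ is negligible.

### B.3 Estimating $B$

Given $(D,\Gamma,m)$, project $D$ onto $[0,3\Gamma^2/4]$. Let $\delta^\circ\in[0,\Gamma/2]$ solve $\delta^\circ(2\Gamma-\delta^\circ)=D$ for the projected value. Put

$$B^\circ=\min\{\Gamma,P(\delta^\circ,\Gamma,m)\}.$$

The probe obtains $\hat B$ by applying this map to its estimates. The map is $C\rho^{-C}$-Lipschitz, so $\mathbb E|\hat B-B^\circ|$ is negligible.

If $\delta>\Gamma/2$, then $P\ge50\Gamma$, and so $|B^\circ-B|\le\Gamma\le P-B$.

If $\delta\le\Gamma/2$, use the fact that $x(2\Gamma-x)$ has slope at least $\Gamma$ on $[0,\Gamma/2]$. Then (6) gives $|\delta^\circ-\delta|\le CdH+\mathrm{negl}$. By (2) and (5),

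$$|B^\circ-B|\le C|\delta^\circ-\delta|+\min\{\Gamma,P\}-B\le\frac C\tau(P-B)+\mathrm{negl}.\qquad∎$$

## Appendix C: Proof of Lemma 5.3

Let $I$ be the interval on which Algorithm 1 runs, and $H$ its spread over pieces. Put $\Delta=P-B\ge0$ and $\lambda'=(1-c_2\kappa)\lambda$, where $c_2\le1/4$. Subscripts now denote units.

For the analysis, run all $K^2$ trials as if none were accepted. They are independent of $U$. An average over trials includes the random offset. In Sections C.1–C.4, the constants $C$ do not depend on $c_1$.

### C.1 The threshold

The forecast $e$ stays in $[0,1]$, because $0\le\hat B\le\hat\Gamma\le2$. We have $|\zeta|\le2$. If $e-\theta\ge1/K$ then $\zeta\le0$, and if $e-\theta\le-1/K$ then $\zeta\ge0$. It follows that $\theta$ stays in $[-1,2]$, and that $\zeta(e-\theta)\le2/K$, where $\theta$ is the value before the update.

Telescoping $\theta$ and $\theta^2$ over the trials gives $|\sum\phi\zeta|\le2K$ and $|\sum\phi\zeta\theta|\le CK$. Therefore, on every sample path,

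$$|\operatorname{avg}\phi\zeta|\le2/K,\qquad \operatorname{avg}\phi\zeta e\le C/K. \tag{9}$$

The weights are positive and sum to at most $K^2+K$. So each trial is accepted with conditional probability $(1+\beta\phi\zeta)/(K^2+K)$. By (9), the new flag mass $F'$ satisfies $|F'-\Gamma|\le\varsigma+C/K$. This is the required accuracy.

If $P>2\Gamma$, then $P_{\lambda'}\ge(\lambda'/\lambda)P\ge3\Gamma/2\ge F'$, and we are done. Assume from now on that $P\le2\Gamma$. By (2), this implies $d\le\Gamma/50$.

### C.2 The forecast

Fix a trial, and imagine probing all $K^4$ units of its second zone. Let $e_u$ be the forecast before unit $u$. Let $f:[0,1]\to[-2,2]$ be $K$-Lipschitz.

Apply Taylor's formula to a primitive of $f$ and sum over the updates. Each update has size at most $2K^{-2}$, so

$$\big|\operatorname{avg}_uf(e_u)(\hat B_u-e_u\hat\Gamma_u)\big|\le C/K.$$

By Lemma 5.2, for the uniformly chosen unit $i$,

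$$\big|\mathbb E[f(e_i)(B_i-e_i\Gamma_i)]\big|\le\frac C\tau\operatorname{avg}_u(P_u-B_u)+\mathrm{negl}. \tag{10}$$

By Lemma A.1, the right side averages over trials to at most $C\Delta/\tau+\mathrm{negl}$.

### C.3 Isolating the gradient term

Let $W'$ be the value of $W$ for the new sampler before the final reset. By (9),

$$W'\le2\operatorname{avg}\mathbb E\big[\phi\,\mathbf 1\{\text{wrong arm}\}(1+\beta\zeta)-\beta\phi\zeta e\big]+C/K.$$

Condition on $i$ and on everything before unit $i$. Then $\zeta$ takes one of two fixed values, $\zeta_a$ or $\zeta_b$, according to the arm held. Their difference is

$$\nu=\zeta_a-\zeta_b=[\eta(a(\text{window})-\hat m)]-[\eta(b(\text{window})-\hat m)].$$

Let $F_i$ and $W_i$ be the old sampler's masses, averaged over the pieces of unit $i$. Twice the conditional expectation above equals

$$W_i(1+\beta\zeta_b)-\beta e_i\big(F_i\zeta_b+(F_i-W_i)\nu\big).$$

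The coefficient of $W_i$ is at least $1-4\beta\ge0$. Also $F_i=\Gamma_i+\mathrm{negl}$ and $W_i\le B_i+\mathrm{negl}$. The expression is therefore at most

$$B_i+\beta\zeta_b(B_i-e_i\Gamma_i)-\beta\nu\,e_i(\Gamma_i-B_i)+\mathrm{negl}.$$

Given $\theta$ and $\hat m$, the value $\zeta_b$ is a fixed $K$-Lipschitz function of $e_i$, so (10) applies to the second term. For a fixed trial position, $\nu$ depends only on $\hat m$ and is independent of $(i,e_i)$. Put

$$\bar\nu=\mathbb E\nu,\qquad R=\mathbb E[e_i(\Gamma_i-B_i)]\ge0.$$

We obtain

$$W'\le B+\frac{C\beta}\tau\Delta-\beta\operatorname{avg}[\bar\nu R]+\mathrm{negl}. \tag{11}$$

### C.4 Bounding the gradient term

Taking $f=1$ in (10) shows that $R$ is at most $B(\text{second zone})$ plus the error in (10). Recall that $B\le Cd$ on every zone. By (4) and (5), any set $\mathcal S$ of trial positions with relative size $s$ satisfies

$$\operatorname{avg}[R\,\mathbf 1_{\mathcal S}]\le Cds+C\Delta/\tau+\mathrm{negl}. \tag{12}$$

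Call a trial *clean* if its window has $X\le2$ and $Y\ge1/2$. Call it *calm* if the values of $m$ on its first zone and on its window differ by at most $1/(4\eta)$. By (3), at most a fraction $CH$ of the trials are not clean. By Markov's inequality, at most a fraction $C\eta^2H$ are not calm.

In a clean trial, $\delta(\text{window})\le\Gamma/25$. Hence $g(\text{window})\ge\Gamma(\text{window})/2\ge\epsilon/4$, and $\nu\ge0$.

If the trial is also calm, Chebyshev's inequality gives $|\hat m-m(\text{window})|\le1/(2\eta)$ with probability at least $1/2$. On the window, $b\le m$ and $a=m+g$. So this event implies $\nu\ge\min\{\eta\epsilon/4,1/2\}$. Thus $\bar\nu\ge\epsilon^{2/3}/8$.

For trials that are not clean, use $\bar\nu\ge-2$. Apply (12) to both exceptional sets. Since $\epsilon^{2/3}\eta^2=1$, inequality (5) gives

$$\operatorname{avg}[\bar\nu R]\ge\frac{\epsilon^{2/3}}8\operatorname{avg}R-\frac C\tau\Delta-\mathrm{negl}. \tag{13}$$

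It remains to bound $\operatorname{avg}R$. Put $\bar e=B/\Gamma\le1$, and write

$$e_i(\Gamma_i-B_i)=(1-\bar e)e_i\Gamma_i+e_i(BY_i-B_i).$$

By AM–GM, $(P_u/P-1)^+\le|X_u-1|+|Y_u-1|+|Z_u-1|$. Since $B_u\le P_u$, the average over all units satisfies

$$\operatorname{avg}|B_u-B|=2\operatorname{avg}(B_u-B)^+\le2\Delta+CP\sqrt H.$$

Also $B\operatorname{avg}|Y_u-1|\le2P\sqrt H$. Using (10) with $f=1$, we get

$$\operatorname{avg}R\ge(1-\bar e)B-CP\sqrt H-C\Delta/\tau-\mathrm{negl}.$$

Now $C\sqrt H\le\pi/4+C'H$ for a constant $C'$. Together with (5), this shows that

$$\bar e\le1-\frac\pi2\quad\Longrightarrow\quad\operatorname{avg}R\ge\frac\pi4P-\frac C\tau\Delta-\mathrm{negl}. \tag{14}$$

### C.5 Completing the step

Combine (11), (13) and (14), and recall that $B=P-\Delta$. The error terms proportional to $\Delta$ total at most $Cc_1\Delta$. Choose $c_1$ so that this is at most $\Delta$.

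After the final reset, the wrong-arm mass is $W''=(1-\mu)W'+\mu(1-\pi)F'$. There are two cases.

*Case 1: $\bar e\le1-\pi/2$.* Then $W'\le P-\pi\kappa P/32+\mathrm{negl}$. Since $P\ge100\lambda\Gamma$, the decrement is at least $3\mu\Gamma$. Hence $W''\le P-2\mu\Gamma+\mathrm{negl}$.

*Case 2: $\bar e>1-\pi/2$.* Using $R\ge0$ in place of (14) gives $W'\le P+\mathrm{negl}$. Here $P\ge B>(1-\pi/2)\Gamma$. Hence $W''\le P-\mu\pi\Gamma/2+\mathrm{negl}$.

In both cases, a large enough $C_0$ gives $W''\le P-\pi^2\kappa\lambda\Gamma/4$. By (2), $P_{\lambda'}\ge P-Cc_2\kappa\lambda\Gamma$. A small enough $c_2$ gives $W''\le P_{\lambda'}$. ∎

## Appendix D: Proof of Lemma 5.4

### D.1 Building the sampler

Run the cell estimator on $K^2$ cells, project the estimate $\hat\Gamma$ onto $[0,2]$, and raise a flag with probability $\hat\Gamma/2$. Since $P_1\ge100\Gamma$, this is a $1$-sampler with accuracy $C/K$.

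Apply Lemma 5.3 until $\lambda\le\rho$. This takes at most $C\epsilon^{-2/3}\ln^2(e/\rho)$ steps, so the accuracy remains below $K^{-1/2}$. Each step multiplies the length by at most $2K^{11}$. The final sampler has length $n_1$ and satisfies

$$F\ge\Gamma/2,\qquad W\le C(\delta+\rho),\qquad \ln(n_1/n)=O\big(\epsilon^{-2/3}\ln^3(e/\rho)\big). \tag{15}$$

The constants do not depend on $\rho$. We now set $\rho=c_0\epsilon$, for a small constant $c_0$.

### D.2 The regret of Algorithm 2

For the rest of this appendix, redefine $d=\delta+\rho$. For an interval $I$ on which Algorithm 2 runs, define $X$ and $Y$ as before. Let $H(I)$ be the average of $h(X)+h(Y)$ over its zones.

All regrets below are per round and against the target arm. The first zones of the trials contribute a negligible amount, and so does Exp3. It therefore suffices to find one good option.

Option $\infty$ has regret $\epsilon-\delta+\mathrm{negl}$. Suppose next that $\delta\le\rho$ and $H(I)\le\sqrt\rho$. Consider an option $\gamma\in[\Gamma,2\Gamma]$. In a trial, let $X,Y$ refer to the first zone, and let $Y'$ refer to the remaining zones. By (15) and a union bound,

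$$\Pr[\text{no flag}]\le e^{-Y/8},\qquad \Pr[\text{flag on the wrong arm}]\le C\min\{1,dX/\Gamma\}.$$

The regret in the remaining zones is therefore at most

$$\epsilon e^{-Y/8}+C\min\{1,dX/\Gamma\}\,\Gamma Y'. \tag{16}$$

For small $c_0$, (3) shows that at least half the trials have $Y\ge1/2$. So the first term averages to at most $39\epsilon/40$.

If $X\le2$ or $Y'\le2$, the second term is at most $Cd(X+Y')$. Otherwise, use $\Gamma Y'\le2$ and (3) to get

$$\min\{1,dX/\Gamma\}\,\Gamma Y'\le\sqrt{dX/\Gamma}\,\sqrt{2\Gamma Y'}\le C\sqrt d\,\big(h(X)+h(Y')\big).$$

The second term of (16) thus averages to at most $C(d+\sqrt d\,H(I))\le C\rho$. Choose $c_0$ so that $39\epsilon/40+C\rho\le\epsilon-\rho$.

If instead $\delta>\rho$, option $\infty$ already has regret at most $\epsilon-\rho+\mathrm{negl}$. On every interval, then, Algorithm 2 has regret at most

$$\epsilon-\rho\,\mathbf 1\{H(I)\le\sqrt\rho\}+\mathrm{negl}. \tag{17}$$

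### D.3 Choosing a scale

Set $N_0=Kn_1$ and $N_\ell=(K^2+1)KN_{\ell-1}$. On an interval of length $N_L$, choose $\ell\in\{1,\dots,L\}$ uniformly. Run Algorithm 2 on each consecutive subinterval of length $N_\ell$. By (3),

$$H(I)\le\ln\big(d(I)\Gamma(I)\big)-\operatorname*{avg}_{\text{zones }J}\ln\big(d(J)\Gamma(J)\big).$$

Averaged over $I$, these bounds telescope in $\ell$. So the mean of $H(I)$ over $\ell$ and $I$ is at most $C\ln(e/\rho)/L$.

Take $L=\lceil2C\ln(e/\rho)/\sqrt\rho\rceil$. By Markov's inequality, $H(I)\le\sqrt\rho$ with probability at least $1/2$. By (17), the resulting controller has regret at most $\epsilon-\rho/3$ against the target. Its length satisfies $\ln(N_L/n_1)=O(\epsilon^{-1/2}\ln^2(e/\epsilon))$.

### D.4 Combining the two targets

Build this controller for each of the two arms, with the same $c_0$. As a third option, take a reset followed by stays.

Let the number of cells in a period be the product of the numbers of cells used by the two controllers. Each option can then be repeated to fill a period. Run Exp3 over the three options for $K^2$ periods. Its average regret is negligible, so

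$$V\ge\max(a,b)-(\epsilon-\rho/4),\qquad V\ge m-\epsilon/4.$$

The combined controller is $(1-c_0/4)\epsilon$-good. The bound on its length follows from (15) and Section D.3. ∎

## Appendix E: The Lower Bound

The argument follows the idea of [2], with tree noise as in [3, 4]. Put

$$L=\lceil\log_2T\rceil+1,\qquad \sigma^2=\frac{1-p}{256L},\qquad v=\frac\sigma{2L}.$$

Give each dyadic subinterval of $\{1,\dots,2^{L-1}\}$ an independent Laplace variable of scale $\sigma$. Let $Z_t$ be the sum over the intervals containing $t$. Let $r_t(j)$ be $1/2+Z_t-jv$, clipped to $[0,1]$. We reveal the unclipped reward to the learner and fix its random choices.

Fix a history through round $t$. Consider an arm path that is compatible with the learner's actions and ends on arm $0$. Change it to arm $1$ from the last switch onward, or throughout if there was no switch. This map is injective, and it multiplies the prior probability of the path by at least $1-p$.

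The changed interval is a disjoint union of at most $2L$ dyadic intervals. Adding $v$ to their noise variables leaves all observations unchanged. It multiplies the noise density by at least $e^{-2Lv/\sigma}=e^{-1}$. So the posterior odds of arm $1$ are at least $(1-p)/e$, and $\Pr[j_t=1]\ge(1-p)/4$.

The reward gap $r_t(0)-r_t(1)$ is always nonnegative, and it equals $v$ when $|Z_t|\le1/4$. By Chebyshev's inequality, $\Pr[|Z_t|>1/4]\le32\sigma^2L=(1-p)/8$. The expected regret is therefore at least

$$\frac{(1-p)\,v\,T}8=\Omega\!\left(\frac T{\log^{3/2}T}\right).$$

This holds for every choice of the learner's randomness, so some fixed pair of reward sequences forces this regret. ∎
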